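# The Number and Stability of Branches Bifurcating at a Multiple Eigenvalue in $S_N$-invariant Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study a sum of $N$ identical functions on a space of conditional probabilities, near an interior stationary point where $M\ge3$ classes coincide. We assume that their common Hessian block has a kernel of dimension $d$, and that the constrained Hessian has no other degeneracy. For $d=1$, Parker and Gedeon found one bifurcating branch for each division of the $M$ classes into two clusters. For every $d$ and every $M\neq4$, under a generic condition on the third order terms, we prove that there are at least $\frac13(2^d-(-1)^d)\sum_{0<m<M/2}\binom Mm$ transcritical branches. For odd $M$ the same condition determines all branches, and their number is at most $2^{d(M-1)}-1$, a bound attained in the Information Distortion problem. When the cubic term is nonsingular we prove a sharp lower bound for the Morse index of all nearby stationary points. We also correct the published statement that these bifurcations are generically pitchfork-like.

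## 1. INTRODUCTION

We consider the stationary points of

$$\max_{q\in\Delta}F(q,\beta),\qquad F(q,\beta)=\sum_{\nu=1}^N f(q^\nu,\beta),\tag{1}$$

where $\beta$ is a real parameter, and $\Delta$ is the set of $N$-tuples of nonnegative vectors $q^\nu\in\mathbf R^K$ with sum $(1,\dots,1)$. The group $S_N$ permutes the classes $\nu$ and preserves $F$. A standard example is the Information Distortion problem

$$\max_{q\in\Delta}\big(H(Z|Y)+\beta I(X;Z)\big),\tag{2}$$

in which $q=q(Z|Y)$ is a soft clustering of responses $Y$ to stimuli $X$.

Parker and Gedeon [14] studied stationary points at which $M$ of the vectors $q^\nu$ agree and their common Hessian block $B$ has a one dimensional kernel. Under a crossing condition, their main theorem [14, Theorem 17] gives a branch with isotropy $S_m\times S_n$ for each decomposition $M=m+n$. They asked whether some bifurcating branch always contains solutions of (1). They also left open why stable branches with $m,n>1$ did not appear in their computations.

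We allow $\ker B$ to have any dimension $d$. Multiple kernels occur in (2) for natural data, such as $d$ independent repetitions of one experiment. Two forms on $\ker B$ govern the bifurcation: the $\beta$-derivative $Q$ of the block, and the third derivative $T$ of $f$. Put

$$\kappa_d=\frac{2^d-(-1)^d}{3},\qquad b_M=\sum_{0<m<M/2}\binom Mm .$$

Assume that $M\ge3$, that $B$ causes the only degeneracy, and that $(Q,T)$ lies outside a proper algebraic set. Our main result, Theorem 10, gives at least $\kappa_db_M$ transcritical branches when $M\ne4$. For odd $M$ it accounts for all nearby stationary points, and the number $\mathcal N$ of bifurcating branches satisfies

$$\kappa_d\,(2^{M-1}-1)\ \le\ \mathcal N\ \le\ 2^{d(M-1)}-1 .\tag{3}$$

The upper bound is attained for all $d$ and all odd $M$. The lower bound is attained when $d\le2$, and when $M=3$ and $d$ is even.

The lower bound cannot come from the groups $S_m\times S_n$ alone, since each of them with $m\neq n$ may carry a single branch however large $d$ is. It comes from configurations of three clusters whose sizes are the sides of a triangle. On these configurations the cubic term is the real part of a holomorphic function. For almost every fixed $(Q,T)$ with $d\ge3$, transcritical branches with three clusters are exponentially more numerous than those with two as $M\to\infty$ (Theorem 14).

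For stability we assume only that $T$ has no nonzero real critical point. If the largest cluster of a nearby stationary point has $n$ classes, then its Morse index exceeds that of the bifurcation point by at least $\min(M-n,\lfloor(M-1)/2\rfloor)$ (Theorem 16). Under this assumption, and for $M\ge3$, no bifurcating branch contains solutions of (1) near the bifurcation point. Moreover, a branch with isotropy $S_m\times S_n$, $m,n>1$, cannot become optimal through saddle-nodes alone.

For $d=1$ the kernel of the constrained Hessian is the standard representation of $S_M$. Its generic bifurcations were classified by Field and Richardson [7]; see also Arjevani and Field [1]. We borrow from this theory the rescaling of the equations and the use of Bézout's theorem. It was asserted in [14], and repeated in [13, 15], that (1) departs from the generic pattern because its branches are pitchfork-like. This is incorrect for $m\ne n$ (Remark 13). Instability in the presence of quadratic terms is known for absolutely irreducible representations [1, 5, 11], and three clusters are known to arise in secondary bifurcations [6]. Parker and Dimitrov [12] treat the Information Bottleneck, whose Hessian is singular everywhere. We do not address that problem.

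For $d>1$ the representation is reducible. A jump of the Morse index in a fixed point space still gives bifurcation there [4], and equivariant cup-length gives multiplicity bounds which are at most linear in $d$ [3]. The criterion of [9] detects an exact isotropy group where no larger group fixes a nonzero kernel vector, so it does not detect three clusters here. The closest result to our count is due to Friedland and Wang [8]. They bound the number of anti-eigenvectors of a complex symmetric tensor from below, using the degree of a conjugate holomorphic map. We use the same degree argument, and for $M=3$ and definite $Q$ our limiting equation becomes theirs after a change of variables. Lemma 8 is what makes the argument available for larger $M$.

Section 2 fixes notation and states the classical results we need. Section 3 reduces the problem to a cubic polynomial. The branches are counted in Section 4, and their stability is treated in Section 5. Section 6 applies the results to (2) and shows that the bounds are attained. Section 7 records what remains open.

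## 2. PRELIMINARIES

### 2.1. Notation

We work in the relative interior of $\Delta$, where $f$ is assumed to be $C^\infty$. Unless indicated otherwise, derivatives of $f$ are taken in its first argument. The tangent space of $\Delta$ is

$$\ker J=\Big\{x\in\mathbf R^{NK}:\sum_\nu x^\nu=0\Big\}.$$

A point $(q,\beta)$ is *stationary* if

$$\nabla f(q^1,\beta)=\dots=\nabla f(q^N,\beta).\tag{4}$$

These points correspond to the equilibria of the Lagrangian gradient flow in [14]. The *blocks* are $B_\nu=d^2f(q^\nu,\beta)$, and the constrained Hessian is

$$L(q,\beta)[x,y]=\sum_\nu B_\nu[x^\nu,y^\nu],\qquad x,y\in\ker J.$$

The *Morse index* $\iota(q,\beta)$ is the number of positive eigenvalues of $L$. It is zero at a local solution of (1).

Fix $3\le M\le N$, and let $S_M$ permute the first $M$ classes. The *type* of $q$ is the partition of $\{1,\dots,M\}$ defined by equality of the $q^\nu$. Its parts are called *clusters*, and $q$ is *symmetric* if there is only one. The isotropy group of $q$ in $S_M$ is the product of the symmetric groups of its clusters.

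A partition is *unbalanced* if no union of clusters has exactly $M/2$ elements. For odd $M$ every partition is unbalanced. A partition is *triangular* if it has three clusters, each with fewer than $M/2$ elements. Triangular partitions are unbalanced. The number of partitions into two clusters of unequal size is $b_M$.

**Definition 1.** A *transcritical branch* through a symmetric stationary point $(q^*,\beta^*)$ is the germ of a smooth curve of stationary points $(q(\beta),\beta)$, defined on both sides of $\beta^*$, such that $q(\beta^*)=q^*$ and $q'(\beta^*)$ is not fixed by $S_M$.

The two halves of such a curve count as one branch. Distinct curves related by a permutation are counted separately.

### 2.2. Degree and Multiplicity

The following facts are classical; see [2, §§5, 12] and [10, Chapter VII, §2].

**Theorem 2.** *Let $g=g_1+g_2:\mathbf R^n\to\mathbf R^n$, with $g_1$ linear and $g_2$ homogeneous quadratic.*

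1. *Suppose that $g_2$ has no nonzero real zero, and that the real zeros of $g$ are nondegenerate. Then the sum of $\operatorname{sgn}\det dg$ over these zeros is the Brouwer degree of $g_2$.*
2. *If $g_2$ has no nonzero complex zero, then $g$ has $2^n$ complex zeros counted with multiplicity, and $g_2:\mathbf C^n\to\mathbf C^n$ has degree $2^n$.*
3. *If $g_2$ has no nonzero complex zero, then every smooth germ $g_2+O(|x|^3)$ has a local algebra of dimension $2^n$.*
4. *If a smooth map between spaces of equal dimension has a local algebra of dimension $\mu<\infty$ at a point, then it takes each value at most $\mu$ times near that point.*

The preimages of a nonzero regular value of $g_2$ come in pairs $\pm x$. Hence the real degree of $g_2$ is even, and it is zero for odd $n$.

By the *degree* of a cubic form we mean the degree of its gradient. By the *sign* of a nondegenerate critical point we mean the sign of its Hessian determinant. Neither is affected by linear changes of variables.

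## 3. THE REDUCED PROBLEM

### 3.1. The Kernel of the Hessian

Let $(q^*,\beta^*)$ be a symmetric stationary point. Put $B=d^2f(q^{*1},\beta^*)$ and $E=\ker B$, and let $T$ be the restriction of $d^3f(q^{*1},\beta^*)$ to $E$. We call $T$ *nonsingular over $\mathbf R$* if $T[y,y,\cdot]\ne0$ for all nonzero $y\in E$. It is *nonsingular over $\mathbf C$* if the same holds in the complexification of $E$.

The kernel of $L^*=L(q^*,\beta^*)$ contains

$$V=\{x\in\ker J:\ x^\nu\in E\text{ for }\nu\le M,\ \ x^\nu=0\text{ for }\nu>M\}.$$

**Definition 3.** The point $(q^*,\beta^*)$ is *$(M,d)$-singular* if $\dim E=d\ge1$ and $\ker L^*=V$.

The generic $M$-singular points of [14] are $(M,1)$-singular, by Theorem 11 of that paper. For $M=N$ the equality $\ker L^*=V$ is automatic. Indeed, if $x\in\ker L^*$, then the vectors $Bx^\nu$ are equal and their sum is zero.

At an $(M,d)$-singular point, $L^*$ is nondegenerate on the fixed point space of $S_M$. The nearby symmetric stationary points therefore form a smooth curve $\bar q(\beta)$. The *crossing form* on $E$ is

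$$Q[y,y]=\frac{d}{d\beta}\Big|_{\beta=\beta^*}d^2f(\bar q^1(\beta),\beta)[y,y].$$

For $d=1$ the crossing condition of [14] is $Q\neq0$.

### 3.2. Liapunov–Schmidt Reduction

**Lemma 4.** *Let $(q^*,\beta^*)$ be $(M,d)$-singular, and put $\epsilon=\beta-\beta^*$. There is a smooth $S_M$-invariant function near the origin of $V\times\mathbf R$,*

$$\Phi(x,\epsilon)=\sum_{\nu\le M}\Big(\frac\epsilon2Q[x^\nu,x^\nu]+\frac16T[x^\nu,x^\nu,x^\nu]\Big)+O(|(x,\epsilon)|^4),\tag{5}$$

*with $\nabla_x\Phi(0,\epsilon)=0$, whose critical points in $x$ correspond bijectively to the nearby stationary points*

$$q=\bar q(\beta)+x+O(|(x,\epsilon)|^2).$$

*The correspondence is smooth and preserves types. The difference $\iota(q,\beta)-\iota(q^*,\beta^*)$ is the number of positive eigenvalues of $d_x^2\Phi$.*

*Proof.* Let $W$ be the orthogonal complement of $V$ in $\ker J$. Since $L^*$ is nondegenerate on $W$, there is a unique small $w(x,\epsilon)\in W$ for which the derivative of $F$ along $W$ vanishes at $q=\bar q(\beta)+x+w$. By uniqueness, $w$ is equivariant and $w(0,\epsilon)=0$. In particular $x$ and $q$ have the same isotropy group. Since $V=\ker L^*$, we also have $d_xw(0,0)=0$, so $w=O(|(x,\epsilon)|^2)$.

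Set $\Phi=F(q,\beta)-F(\bar q(\beta),\beta)$, and expand about the stationary point $\bar q(\beta)$. Because $L(\bar q(\beta),\beta)[x,\cdot]=O(|\epsilon||x|)$, every term which contains $w$ has order at least four. This gives (5). The last assertion holds because $d_x^2\Phi$ is the Schur complement of $L|_W$ in $L$. □

The substitution $x=\epsilon\xi$ in (5) leads to the polynomials

$$\psi(y)=\tfrac12Q[y,y]+\tfrac16T[y,y,y]\quad\text{on }E,\qquad \Psi(\xi)=\sum_{\nu\le M}\psi(\xi^\nu)\quad\text{on }V.$$

We write $\Psi_2$ and $\Psi_3$ for the quadratic and cubic parts of $\Psi$.

For a partition $\pi$ with $k$ clusters, let $V_\pi$ consist of the vectors in $V$ which are constant on each cluster. It has dimension $d(k-1)$. The gradient of an invariant function is tangent to $V_\pi$, so a critical point of the restriction to $V_\pi$ is critical in $V$.

### 3.3. A Generic Condition

**Definition 5.** The pair $(Q,T)$ is *$M$-regular* if, for every unbalanced $\pi$, the following hold on the complexification of $V_\pi$:

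1. $\Psi_3$ has no nonzero critical point;
2. all critical points of $\Psi$ are nondegenerate.

Multiplying $Q$ and $T$ by nonzero constants only rescales $\xi$ and $\Psi$. It affects neither regularity nor the number of critical points of any type. We call the pair *diagonal* if, in some coordinates,

$$\psi(y)=\sum_{j=1}^d\Big(\frac{s_j}2y_j^2+\frac{\tau_j}6y_j^3\Big),\qquad s_j\tau_j\ne0.$$

**Lemma 6.** *Diagonal pairs are $M$-regular for every $M$. For such a pair and an unbalanced $\pi$ with $k$ clusters, $\Psi$ has $2^{d(k-1)}$ real critical points in $V_\pi$. The pairs which are not $M$-regular form a proper algebraic set.*

*Proof.* For a diagonal pair the equations decouple, so we may take $d=1$. At a critical point of $\Psi_3$ in $V_\pi$ the squares $(\xi^\nu)^2$ agree. Since $\sum\xi^\nu=0$ and $\pi$ is unbalanced, $\xi=0$.

At a critical point of $\Psi$ the numbers $s\xi^\nu+\frac\tau2(\xi^\nu)^2$ agree. So either $\xi=0$, or $\xi$ takes exactly two values, with sum $-2s/\tau$. Each of the $2^{k-1}-1$ ways of merging the clusters into two groups gives exactly one such $\xi$, because the two groups have different sizes. There are thus $2^{k-1}$ distinct real critical points. By Theorem 2(2) they are nondegenerate and there are no others.

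In general, put $G(\xi,t)=t\nabla\Psi_2(\xi)+\nabla\Psi_3(\xi)$ on $V_\pi$. Regularity fails for $\pi$ exactly when the homogeneous equations

$$G=0,\qquad t\det d_\xi G=0$$

have a solution in complex projective space. By elimination theory this is an algebraic condition on $(Q,T)$, and diagonal pairs do not satisfy it. □

It follows that almost every pair is $M$-regular for all $M$ at once.

### 3.4. Two and Three Clusters

**Lemma 7.** *Let $\pi$ have two clusters, of sizes $m\ne n$. Identify $y\in E$ with the vector $\xi\in V_\pi$ whose values on these clusters are, respectively,*

$$\frac{n}{n-m}\,y\qquad\text{and}\qquad-\frac{m}{n-m}\,y.\tag{6}$$

*Then $\Psi(\xi)=\dfrac{mnM}{(n-m)^2}\,\psi(y)$.*

*Proof.* Use $mn^2+nm^2=mnM$ and $mn^3-nm^3=mnM(n-m)$. □

Let $\mathcal C$ be the set of nonzero real critical points of $\psi$, and let $e=|\mathcal C|$. If the pair is $M$-regular, Lemma 7 with $m=1$ shows that $T$ is nonsingular over $\mathbf C$, and that $\psi$ has $2^d$ nondegenerate complex critical points. One of them is $0$, so $Q$ is nondegenerate. The nonreal ones come in conjugate pairs, so $e$ is odd and $e\le2^d-1$. For $d=1$, regularity simply means that $Q\ne0$ and $T\ne0$.

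The next lemma is the source of the exponential lower bound.

**Lemma 8.** *Let $T$ be nonsingular over $\mathbf C$, and let $\gamma$ be the degree of $T[y,y,y]$ on $E$. Let $\pi$ be unbalanced, with three clusters. The degree of $\Psi_3$ on $V_\pi$ is $(-2)^d$ if $\pi$ is triangular, and $\gamma^2$ otherwise. If $Q$ is nondegenerate, the origin is a critical point of $\Psi|_{V_\pi}$ with sign $+1$.*

*Proof.* For positive $\alpha_1,\alpha_2,\alpha_3$ with sum $1$, consider the binary cubic

$$p(t)=\sum_a\alpha_at_a^3\qquad\text{on the plane}\qquad\Pi=\Big\{t\in\mathbf R^3:\sum_a\alpha_at_a=0\Big\}.$$

At a nonzero complex critical point of $p$ the squares $t_a^2$ agree, which forces some $\alpha_a$ to equal $\frac12$. In all other cases $p$ has no repeated factor. It is then linearly equivalent over $\mathbf R$ to $x^3-3xy^2$ or to $x^3+y^3$, according to the sign of its discriminant.

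This sign is constant on the convex region $\max_a\alpha_a<\frac12$, and on each region $\alpha_a>\frac12$. At $\alpha=(\frac13,\frac13,\frac13)$ we have $p=t_1t_2t_3$, which has three real factors and hence the first normal form. At $\alpha=(1-2\delta,\delta,\delta)$ we have

$$\frac p\delta=t_2^3+t_3^3-\frac{\delta^2}{(1-2\delta)^2}(t_2+t_3)^3,$$

which has the second normal form for small $\delta$.

Now let $M\alpha_a$ be the cluster sizes, and choose a basis $t',t''$ of $\Pi$ in which $p$ is in normal form. A vector of $V_\pi$ takes the value $t_a'x+t_a''y$ on cluster $a$, for unique $x,y\in E$. By trilinearity, $6\Psi_3/M$ is obtained from $p$ by replacing $x^3,x^2y,\dots$ with $T[x,x,x],T[x,x,y],\dots$. For triangular $\pi$ this gives

$$\frac6M\Psi_3=T[x,x,x]-3T[x,y,y]=\operatorname{Re}T[z,z,z],\qquad z=x+iy.$$

The gradient of this function is the complex conjugate of $3T[z,z,\cdot]$. The latter map has degree $2^d$, and conjugation on $\mathbf C^d$ has degree $(-1)^d$. For the other partitions we get $T[x,x,x]+T[y,y,y]$, which has degree $\gamma^2$.

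Finally, $\Psi_2|_{V_\pi}$ is the tensor product of $Q$ with a positive definite form on $\Pi$. It is congruent to $Q\oplus Q$, which has positive determinant. □

## 4. SYMMETRY BREAKING BIFURCATIONS

### 4.1. The Number of Branches

**Lemma 9.** *Let $(q^*,\beta^*)$ be $(M,d)$-singular with an $M$-regular pair, and let $\pi$ be unbalanced with at least two clusters. Each real critical point $\xi$ of $\Psi$ of type $\pi$ gives a transcritical branch*

$$q(\beta)=\bar q(\beta)+\epsilon\xi+O(\epsilon^2),$$

*which has type $\pi$ for $\epsilon\ne0$. Every nearby stationary point of type $\pi$ lies on exactly one of these branches.*

*Proof.* By Lemma 4,

$$\nabla_x\Phi=\nabla\Psi_3(x)+O(|\epsilon||x|+|x|^3).$$

By regularity, $|\nabla\Psi_3(x)|\ge c|x|^2$ on $V_\pi$ for some $c>0$. Small critical points in $V_\pi$ therefore satisfy $|x|\le C|\epsilon|$.

The map $\epsilon^{-2}\nabla_x\Phi(\epsilon\xi,\epsilon)$ extends smoothly to $\epsilon=0$, where it equals $\nabla\Psi(\xi)$. The zeros of $\nabla\Psi$ in $V_\pi$ are nondegenerate. By the Implicit Function Theorem and compactness, the small critical points in $V_\pi$ are exactly the points $\epsilon\xi(\epsilon)$, with one smooth curve $\xi(\epsilon)$ through each zero.

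If $\xi(0)$ has a coarser type $\pi'$, then $\pi'$ is also unbalanced. The same argument in $V_{\pi'}$, together with uniqueness, keeps $\xi(\epsilon)$ in $V_{\pi'}$. Distinct components remain distinct for small $\epsilon$. Hence $\xi(\epsilon)$ has the same type as $\xi(0)$. □

**Theorem 10.** *Let $(q^*,\beta^*)$ be $(M,d)$-singular, with $M\ge3$, and let $(Q,T)$ be $M$-regular.*

1. *Each partition into two clusters of unequal size is the type of exactly $e$ transcritical branches, and $e$ is odd.*
2. *Each triangular partition is the type of at least $3(\kappa_d-e)$ transcritical branches.*
3. *If $M\ne4$, there are at least $\kappa_db_M$ transcritical branches.*
4. *If $M$ is odd, the stationary points near $(q^*,\beta^*)$ consist of the curve $\bar q(\beta)$ and one transcritical branch for each nonzero real critical point of $\Psi$. The number of these branches satisfies (3).*

*Proof.* Part (1) follows from Lemmas 7 and 9.

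For (2), let $\pi$ be triangular. By Lemma 8 and Theorem 2(1), the signs of the nonzero critical points of $\Psi|_{V_\pi}$ add up to $(-2)^d-1$. So there are at least

$$|(-2)^d-1|=3\kappa_d$$

such points. Merging two clusters of $\pi$ can be done in three ways, and each gives two clusters of unequal size. Hence exactly $3e$ of the points have two clusters. The others have type $\pi$, and Lemma 9 applies to them.

For (3), let $t_M$ be the number of triangular partitions. We first show that

$$3t_M\ge b_M\qquad(M\ne4).\tag{7}$$

The left side counts triangular partitions with one marked cluster. The right side counts the sets $A\subset\{1,\dots,M\}$ with $0<|A|<M/2$. Given $A$, split its complement into two parts whose sizes differ by at most one. For odd $M$ the result is always triangular, which proves (7).

For even $M\ge6$ the result is triangular whenever $|A|\ge2$. The complement has at least four elements, so it can be split in at least three ways. Since $b_M\ge M+\binom M2\ge2M$, we get $3t_M\ge3(b_M-M)\ge b_M$.

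If $e\ge\kappa_d$, part (1) already gives $\kappa_db_M$ branches. If $e<\kappa_d$, parts (1) and (2) give at least

$$e\,b_M+3t_M(\kappa_d-e)\ge\kappa_db_M .$$

For (4), every partition is unbalanced, so Lemma 9 accounts for all nonsymmetric stationary points. Since $\dim V=d(M-1)$, Theorem 2(2) gives the upper bound in (3). The lower bound is part (3), with $b_M=2^{M-1}-1$. □

For fixed $\beta\ne\beta^*$ near $\beta^*$, the points counted here are nondegenerate in their fixed point spaces. They therefore survive sufficiently small perturbations of $f$, including those which split the multiple eigenvalue.

### 4.2. The Number of Clusters

The following bound holds for odd and even $M$, and needs no condition on $Q$.

**Theorem 11.** *Let $(q^*,\beta^*)$ be a symmetric stationary point with $\dim E=d$ and $T$ nonsingular over $\mathbf C$. Then every nearby stationary point has at most $2^d$ clusters.*

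*Proof.* Consider the germ at $(q^{*1},\beta^*)$ of the map

$$(y,\beta)\mapsto\big(\nabla f(y,\beta)-\nabla f(q^{*1},\beta^*),\ \beta-\beta^*\big).$$

Its last component and its components in $E^\perp$ have independent differentials. They cut out a $d$-dimensional manifold tangent to $E$. With $x\in E$ as a coordinate on this manifold, the remaining components equal $\frac12T[x,x,\cdot]+O(|x|^3)$.

By parts (3) and (4) of Theorem 2, the germ takes each value at most $2^d$ times. By equation (4), the points $(q^\nu,\beta)$ with $\nu\le M$ all have the same image. □

For $d=1$ this shows that the branches found in [14] are the only ones, in agreement with the generic pattern of [7].

**Corollary 12.** *Let $(q^*,\beta^*)$ be $(M,1)$-singular, with $E=\mathbf Rv$, $Q\ne0$ and $T\ne0$. The nearby nonsymmetric stationary points lie on exactly $2^{M-1}-1$ curves, one for each partition into two clusters. Let the clusters have sizes $m$ and $n$, and let $u\in V$ take the values $\frac nmv$ and $-v$ on them. If the curve is parametrized by $x=tu$, then*

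$$\beta'(0)=-\frac{n-m}{2m}\,\frac{T[v,v,v]}{Q[v,v]}.\tag{8}$$

*Proof.* By Theorem 11 there are at most two clusters. For each partition into two clusters, $V_\pi=\mathbf Ru$, and (5) gives

$$\partial_t\Phi(tu,\epsilon)=\frac{nM}{m}\,t\Big(\epsilon\,Q[v,v]+\frac{n-m}{2m}\,t\,T[v,v,v]+O(|(t,\epsilon)|^2)\Big).$$

Apply the Implicit Function Theorem to the last factor. □

**Remark 13.** The derivation of (8) is also valid when $T=0$. Thus the conclusion $\beta'(0)=0$ of [14, Theorem 18] holds precisely when $m=n$ or $T=0$. Equation (39) of [14] gives the quadratic coefficients of the reduced equation as $(\delta_{ijk}-1)T[v,v,v]$. Those with $i=j=k$ vanish, but the last step of the proof in [14], which infers that all of them vanish, is not valid. Proposition 18 gives a counterexample of the form (2).

For larger $d$ and many classes, two clusters are the exception.

**Theorem 14.** *Let $(Q,T)$ be $M$-regular for every $M\ge3$. Suppose that $d\ge3$, or that $d=2$ and $Q$ is definite. Then there are $c>2$ and $M_0$, depending on the pair, with the following property. For $M\ge M_0$, every $(M,d)$-singular point whose forms are nonzero multiples of $Q$ and $T$ has at least $c^M$ transcritical branches with exactly three clusters.*

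In comparison, fewer than $2^{d+M-1}$ transcritical branches have two clusters. Indeed, unequal clusters give $eb_M$ branches. Equal clusters give none, since on their space $V_\pi$ the function $\Psi$ is a nondegenerate quadratic form.

*Proof.* Let $\pi$ be unbalanced, with three clusters of sizes $m_a=M\alpha_a$. Consider the critical point (6) given by $y\in\mathcal C$ in which clusters 2 and 3 are merged. Their common value is $\frac{\alpha_1}{2\alpha_1-1}y$.

At this point the Hessian of $\Psi|_{V_\pi}$ splits into two parts. On the vectors which agree on clusters 2 and 3, it is a positive multiple of $d^2\psi(y)$, by Lemma 7. On the vectors with values $(0,m_3w,-m_2w)$, it is a positive multiple of $d^2\psi$ at the common value. Define

$$\chi(a)=\sum_{y\in\mathcal C}\operatorname{sgn}\det d^2\psi(y)\ \operatorname{sgn}\det d^2\psi\Big(\frac{a}{2a-1}\,y\Big).$$

By Lemma 8 and Theorem 2(1), the signs of the critical points of type $\pi$ add up to

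$$D(\alpha)=-1-\sum_{a=1}^3\chi(\alpha_a)+\begin{cases}(-2)^d&\text{if }\max_a\alpha_a<\frac12,\\ \gamma^2&\text{if }\max_a\alpha_a>\frac12.\end{cases}$$

Each $\det d^2\psi(ty)$ is a nonzero polynomial in $t$. So $\chi$ is locally constant on $(0,1)$ outside a finite set $\Sigma$ which contains $\frac12$. We regard $D$ as a locally constant function of positive probability vectors $\alpha$ with no coordinate in $\Sigma$. We claim that $D(\alpha)\ne0$ for some $\alpha$ with entropy

$$h(\alpha)=-\sum_a\alpha_a\log\alpha_a>\log2 .$$

Every $\alpha$ with $\max_a\alpha_a<\frac12$ has $h(\alpha)>\log2$, so we may suppose that $D$ vanishes on that region. Given $\alpha_1\in(0,\frac12)$, choose $\alpha_2,\alpha_3\in(0,\frac12)\setminus\Sigma$ with sum $1-\alpha_1$. Varying $\alpha_1$ and $\alpha_2$ slightly shows that $\chi$ has the same value on both sides of $\alpha_1$. Hence $\chi$ equals a constant $\chi_0$ on $(0,\frac12)\setminus\Sigma$.

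Let $s=\operatorname{sgn}\det Q$. By Theorem 2(1), the signs of the points of $\mathcal C$ add up to $\gamma-s$. Letting $a\to0$ in the definition of $\chi$, and using $D=0$, we obtain

$$\chi_0=s\gamma-1,\qquad3\chi_0=(-2)^d-1.\tag{9}$$

If $d$ is odd, then $\gamma=0$, and (9) gives $d=1$, which is excluded. If $d=2$, then $s=1$, and (9) gives $\gamma=2$. This is impossible, because the two normal forms of a nonsingular binary cubic have degrees $-2$ and $0$.

Thus $d$ is even and at least $4$, so $\chi_0=\kappa_d\ge5$. We have $\gamma^2=(\kappa_d+1)^2$ and $|\chi|\le e\le2^d-1=3\kappa_d$. For $\alpha_1>\frac12$ it follows that

$$D(\alpha)=\kappa_d^2-\chi(\alpha_1)\ge\kappa_d(\kappa_d-3)>0.$$

Such an $\alpha$ can be chosen near $(\frac12,\frac14,\frac14)$, where the entropy is $\frac32\log2$. This proves the claim.

Fix $\alpha$ as in the claim, and choose cluster sizes with $m_a/M\to\alpha_a$. For large $M$, each partition with these sizes is the type of a critical point of $\Psi$, and hence of a branch by Lemma 9. By Stirling's formula there are $\exp(Mh(\alpha)+o(M))$ such partitions. Any $c$ with $2<c<\exp h(\alpha)$ will do. □

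### 4.3. Bifurcation Without a Crossing Condition

Existence for unequal clusters does not require an eigenvalue to cross zero.

**Proposition 15.** *Let $(q^*,\beta^*)$ be $(M,d)$-singular, with $T$ nonsingular over $\mathbf R$. Suppose that $L(\bar q(\beta_j),\beta_j)$ is nondegenerate for a sequence $\beta_j\to\beta^*$. Then, for each partition $\pi$ into two clusters of unequal size, stationary points of type $\pi$ accumulate at $(q^*,\beta^*)$.*

*Proof.* By (5) and Lemma 7, on every sufficiently small ball about $0$ in $V_\pi$ the map $\nabla_x\Phi(\cdot,0)$ has the same degree as $\nabla\Psi_3$. This degree is even. For large $j$ it is also the degree of $\nabla_x\Phi(\cdot,\beta_j-\beta^*)$ on that ball. The origin contributes $\pm1$, so the ball contains another zero. Every nonzero vector of $V_\pi$ has type $\pi$. □

## 5. STABILITY AND OPTIMALITY

The results of this section use neither the crossing form nor the assumption $\ker L^*=V$.

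**Theorem 16.** *Let $(q^*,\beta^*)$ be a symmetric stationary point, with $M\ge3$ and $T$ nonsingular over $\mathbf R$. Every stationary point $(q,\beta)$ sufficiently close to it has the following properties.*

1. *If the largest cluster of $q$ has $n$ elements, then*

$$\iota(q,\beta)\ \ge\ \iota(q^*,\beta^*)+\min\Big(M-n,\Big\lfloor\frac{M-1}2\Big\rfloor\Big).\tag{10}$$

2. *At most one cluster of $q$ has a negative semidefinite block.*

*Proof.* If an assertion fails, it fails along a sequence of stationary points of one type which converges to $(q^*,\beta^*)$. All estimates refer to this sequence, and we pass to subsequences freely.

Let $i$ and $j$ lie in different clusters. Put

$$\delta=|q^i-q^j|,\qquad u=\frac{q^i-q^j}\delta,\qquad c=\frac{q^i+q^j}2,$$

and assume that $u\to u_*$. Expanding $\nabla f(q^i,\beta)=\nabla f(q^j,\beta)$ about $c$ gives $d^2f(c,\beta)u=O(\delta^2)$. Hence $u_*\in E$. With $g=d^3f(c,\beta)[u,u,\cdot]$, it also follows that

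$$B_iu=\frac\delta2g+O(\delta^2),\qquad B_ju=-\frac\delta2g+O(\delta^2).\tag{11}$$

Since $T$ is nonsingular, we can fix $w\in E$ with $T[u_*,u_*,w]=1$. Then $g\cdot w\to1$.

We first prove (2). Suppose that $B_i$ and $B_j$ are both negative semidefinite. By (11), the nonpositive numbers $B_i[u,u]$ and $B_j[u,u]$ have sum $O(\delta^2)$, so each is $O(\delta^2)$. Also $B_i[w,w]\to0$. The Cauchy–Schwarz inequality gives $B_i[u,w]=o(\delta)$, which contradicts (11).

For (1), let $r$ be the minimum in (10). Number the classes so that each cluster is an interval, and pair $s$ with $s+M-r$ for $1\le s\le r$. Since $M-r\ge n$, the members of each pair lie in different clusters. Since $2r<M$, the pairs are disjoint and leave the class $k=r+1$ unused.

For the $s$th pair $(i,j)$, with its own $\delta,u,g,w$, define $\mathbf y_s,\mathbf z_s\in\ker J$ by

$$\mathbf y_s^i=\frac u\delta,\quad \mathbf y_s^j=-\frac u\delta,\qquad\qquad \mathbf z_s^i=\mathbf z_s^j=w,\quad\mathbf z_s^k=-2w,$$

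with all other components zero. By (11), for every $x\in\ker J$,

$$L[\mathbf y_s,x]=\tfrac12\,g\cdot(x^i+x^j)+O(\delta)\,(|x^i|+|x^j|).$$

Consequently $L[\mathbf y_s,\mathbf y_t]$ is bounded, and so is $L[\mathbf y_s,x]$ for each fixed $x$. Moreover $L[\mathbf y_s,\mathbf z_s]\to1$, while $L[\mathbf y_s,\mathbf z_t]=0$ for $s\ne t$. Each $\mathbf z_s$ is a fixed vector of $\ker L^*$, so $L[\mathbf z_s,x]\to0$ for each fixed $x$.

Choose a basis $\mathbf x_1,\dots,\mathbf x_p$, with $p=\iota(q^*,\beta^*)$, of a subspace on which $L^*$ is positive definite. Along a subsequence, the Gram matrix of $L$ on the vectors $\mathbf y_s,\mathbf z_s,\mathbf x_l$ converges to

$$\begin{pmatrix}A&I_r&C\\ I_r&0&0\\ C^{\top}&0&P\end{pmatrix},\qquad P\text{ positive definite}.$$

Adding multiples of the middle rows and columns to the others removes $A$ and $C$. The limit therefore has $r+p$ positive eigenvalues. The same is true of the Gram matrix late in the sequence, so $\iota(q,\beta)\ge p+r$, a contradiction. □

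The bound (10) is sharp for every $d$ and every value $m\ge1$ of the minimum. Take a diagonal pair with all $s_j>0$, and the critical point (6) with $m<n$ and $y=(-2s_1/\tau_1,0,\dots,0)$. The second derivative of $\psi$ in the first coordinate is $-s_1M/(n-m)$ on the small cluster and $s_1M/(n-m)$ on the large one.

Thus $d^2\Psi(\xi)$ has $m-1$ negative directions inside the small cluster and one along $\xi$, and it is positive definite on a complement. Since $d_x^2\Phi=\epsilon\,(d^2\Psi(\xi)+O(\epsilon))$ on the branch, Lemma 4 gives equality in (10) for $\epsilon<0$.

**Corollary 17.** *Under the hypotheses of Theorem 16, let $(q,\beta)$ be a nonsymmetric stationary point sufficiently close to $(q^*,\beta^*)$.*

1. *It is not a local solution of (1).*
2. *If $M\ge5$ and its Morse index is one, then its isotropy group is $S_{M-1}$.*
3. *Suppose that two of its clusters each have at least two classes. Consider any path of interior stationary points, fixed by its isotropy group, which joins it to a local solution. At some point of this path the block of one of these two clusters is singular.*

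*Proof.* Parts (1) and (2) follow from (10). In (3), one of the two blocks has a positive eigenvalue at the start, by Theorem 16(2). At a local solution, a block shared by two classes is negative semidefinite. To see this, evaluate $L$ on the vector with components $y$ and $-y$ in those classes. The largest eigenvalue of the block must therefore vanish somewhere on the path. □

At the saddle-nodes described in [14, Theorem 29] all blocks are nonsingular. So a branch with isotropy $S_m\times S_n$, $m,n>1$, which leaves such a bifurcation point cannot become optimal through those saddle-nodes alone. This gives an analytic reason for the preference for $S_M\to S_{M-1}$ seen in [14]. It does not exclude optimality after a secondary symmetry breaking singularity.

## 6. APPLICATIONS AND EXAMPLES

### 6.1. The Information Distortion Problem

Let $X$ and $Y$ be finite random variables with positive marginals. Regard $y\in\mathbf R^K$ as a function of $Y$, and put $Py=\mathbb E[y\,|\,X]$ and $\eta(t)=t\log t$. Problem (2) has the form (1) with

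$$f(y,\beta)=-\mathbb E\,\eta(y)+\beta\big(\mathbb E\,\eta(Py)-\eta(\mathbb Ey)\big).$$

The uniform clustering $q^\nu\equiv1/N$ is stationary for all $\beta$, and its block is

$$B[v,v]=N\big(\beta\operatorname{Var}(Pv)-\mathbb Ev^2\big).$$

Let $\sigma>0$ be a singular value of multiplicity $d$ of $P$, acting on functions of mean zero with the $L^2$ norms. At $\beta^*=\sigma^{-2}$ the uniform clustering is $(N,d)$-singular, and $E$ is the corresponding singular subspace. Differentiation gives

$$Q[v,v]=N\sigma^2\,\mathbb Ev^2,\qquad T[v,v,v]=N^2\big(\mathbb Ev^3-\sigma^{-2}\,\mathbb E(Pv)^3\big).\tag{12}$$

Here $Q$ is positive definite, and $N$ enters only through constant factors. Theorem 14 therefore concerns a fixed data set clustered into more and more classes.

**Proposition 18.** *Let $(X,Y)$ consist of $d$ independent copies of the binary pair with joint distribution*

$$\frac19\begin{pmatrix}2&1\\1&5\end{pmatrix}.$$

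*For odd $N\ge3$, exactly $2^{d(N-1)}-1$ branches bifurcate from the uniform clustering at $\beta^*=4$. Every partition into $k$ clusters, $2\le k\le2^d$, occurs as a type. For $d=1$ and any $N\ge3$, the slope (8) equals $-N(n-m)/m$.*

*Proof.* For one copy, the function $v=(2,-1)$ satisfies $\mathbb Ev=0$, $\mathbb Ev^2=\mathbb Ev^3=2$ and $Pv=v/2$. For $d$ copies, the products $\prod_{j\in A}v(Y_j)$ form an orthogonal basis of singular functions, with singular values $2^{-|A|}$. At $\beta^*=4$ the space $E$ thus has the basis $v(Y_1),\dots,v(Y_d)$. In this basis (12) becomes

$$Q[y,y]=\frac N2\sum_jy_j^2,\qquad T[y,y,y]=N^2\sum_jy_j^3.$$

This gives the slope. The pair is diagonal, so Lemma 6 and Theorem 10(4) give the count.

In each coordinate, a critical point of $\Psi$ is either zero or is given by an arbitrary partition into two clusters. Its type is the common refinement of these partitions. To obtain a prescribed type, label its clusters with distinct binary words of length $d$. □

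So the upper bounds in (3) and in Theorem 11 are attained. The data place no restriction on the cubic.

**Proposition 19.** *Every pair $(Q,T)$ with $Q$ positive definite occurs in (12) for some data, up to a linear change of variables and positive multiples of the two forms.*

*Proof.* Choose coordinates in which $Q[y,y]=|y|^2$. The uniform distribution on the grid $\{\pm a,\pm2a\}^d$, with $a^2=2/5$, has mean zero and identity covariance. The monomials of degree at most three are linearly independent on this grid. So for small $\rho>0$ there is a positive distribution $p$ on the grid with the same first and second moments, and with third moments $\rho T$.

For small $\sigma\in(0,1)$, take the joint distribution

$$p(x,y)=p(x)p(y)(1+\sigma\,x\cdot y).$$

Then $P$ multiplies linear functions by $\sigma$, and annihilates the functions of mean zero orthogonal to them. The forms (12) are $N\sigma^2Q$ and $N^2(1-\sigma)\rho\,T$. □

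For example, $\psi=\frac12|y|^2+y_1|y|^2$ has a single nonzero real critical point, $(-\frac13,0,\dots,0)$. This point and the origin are nondegenerate, and the cubic part is nonsingular over $\mathbf R$. Hence $e=1$ for all nearby pairs. For the regular ones among them, each division into two unequal clusters carries one branch, while each triangular partition carries at least $3(\kappa_d-1)$.

### 6.2. Equality in the Lower Bound

**Proposition 20.** *For even $d$ and odd $M\ge3$, there is a problem (1) which satisfies the hypotheses of Theorem 10 and has exactly $2^{d(M-1)/2}-1$ bifurcating branches. This equals $\kappa_db_M$ when $d=2$, and when $M=3$.*

*Proof.* Identify $\mathbf R^d$ with $\mathbf C^{d/2}$, and define $(Q,T)$ by

$$\psi(z)=\operatorname{Re}\sum_j\big(z_j^2/2+z_j^3/6\big).$$

In the complex coordinates $z_j,\bar z_j$ this pair is diagonal, so it is regular. It is realized with $N=M$, $K=d$ and

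$$f(q^\nu,\beta)=\tfrac12(\beta-\beta^*)Q[y,y]+\tfrac16T[y,y,y],\qquad y=q^\nu-\tfrac1N(1,\dots,1).$$

The real critical points of $\Psi$ are the complex critical points for a diagonal pair in $d/2$ variables. By Lemma 6 there are $2^{d(M-1)/2}$ of them, including the origin. □

For $d=2$ every branch in this example has two clusters, and $Q$ is indefinite. The hypothesis on $Q$ in Theorem 14 therefore cannot be dropped.

## 7. BIFURCATION STRUCTURE

At an $(M,d)$-singular point with a regular pair, Theorem 10 and Corollary 12 determine all nearby stationary points when $M$ is odd or $d=1$. For even $M$ and $d\ge2$, Lemma 9 determines those of unbalanced type. Theorems 11 and 16 constrain the remaining ones, but we have not enumerated them.

Two other questions remain open. For $M=4$ there is no triangular partition, and we have no lower bound exponential in $d$. For odd $M$, we do not know the least possible number of branches outside the case $d=1$ and the equality cases of Proposition 20.

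## REFERENCES

1. Arjevani, Y., and Field, M. (2021). Equivariant bifurcation, quadratic equivariants, and symmetry breaking for the standard representation of $S_n$. arXiv:2107.02422.
2. Arnold, V. I., Gusein-Zade, S. M., and Varchenko, A. N. (1985). *Singularities of Differentiable Maps*, Vol. I. Birkhäuser, Boston.
3. Bartsch, T., and Clapp, M. (1990). Bifurcation theory for symmetric potential operators and the equivariant cup-length. *Math. Z.* **204**, 341–356.
4. Bartsch, T., Tian, R., and Wang, Z.-Q. (2014). Bifurcations for a coupled Schrödinger system with multiple components. arXiv:1408.4613.
5. Chossat, P., Lauterbach, R., and Melbourne, I. (1990). Steady-state bifurcation with O(3)-symmetry. *Arch. Rational Mech. Anal.* **113**, 313–376.
6. Dias, A. P. S., and Stewart, I. (2003). Secondary bifurcations in systems with all-to-all coupling. *Proc. R. Soc. Lond. A* **459**, 1969–1986.
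7. Field, M. J., and Richardson, R. W. (1992). Symmetry breaking and branching patterns in equivariant bifurcation theory, I and II. *Arch. Rational Mech. Anal.* **118**, 297–348, and **120**, 147–190.
8. Friedland, S., and Wang, L. (2020). Spectral norm of a symmetric tensor and its computation. *Math. Comp.* **89**, 2175–2215. arXiv:1808.03864.
9. Garrisi, D., Portaluri, A., and Wu, L. (2026). Fixed-space indices and symmetry breaking in variational problems. arXiv:2611.19490.
10. Golubitsky, M., and Guillemin, V. (1973). *Stable Mappings and Their Singularities*. Springer-Verlag, New York.
11. Ihrig, E., and Golubitsky, M. (1984). Pattern selection with O(3) symmetry. *Physica D* **13**, 1–33.
12. Parker, A. E., and Dimitrov, A. G. (2022). Symmetry-breaking bifurcations of the information bottleneck and related problems. *Entropy* **24**, 1231.
13. Parker, A. E., Dimitrov, A. G., and Gedeon, T. (2010). Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory* **56**, 901–927.
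14. Parker, A. E., and Gedeon, T. (2004). Bifurcation structure of a class of $S_N$-invariant constrained optimization problems. *J. Dynam. Differential Equations* **16**, 629–678.
15. Parker, A. E., Gedeon, T., and Dimitrov, A. G. (2022). The lack of convexity of the relevance-compression function. arXiv:2204.10957.
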